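# Fully polynomial approximation and its limits for the proportionate mixed shop on $m$ machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a proportionate mixed shop, every job has the same processing time on all $m$ machines. The flow-shop jobs visit the machines in a common order, and the $k$ open-shop jobs visit them in any order. Minimizing the makespan is easy when $k=0$. Liu et al. [arXiv:1809.05745] showed that for $m=3$ and $k=1$ the problem is NP-hard but admits a fully polynomial-time approximation scheme (FPTAS). We ask how far $m$ and $k$ can be increased before the FPTAS is lost. We give an FPTAS and a pseudo-polynomial exact algorithm for all fixed $m$ and $k$, and we show that neither restriction can be dropped in general. When $m$ is part of the input, the problem is strongly NP-hard already for $k=1$. When $k$ is part of the input, then for every fixed $m\ge 600$ there is no FPTAS and no pseudo-polynomial algorithm unless FPT = W[1].

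## 1 Introduction

An instance of the proportionate mixed shop problem consists of machines $M_1,\dots,M_m$ and a set $\mathcal F\cup\mathcal O$ of $n$ jobs. Each job has a positive integer *size* and needs one non-preemptive operation of that length on every machine. The *flow-shop jobs* in $\mathcal F$ visit $M_1,\dots,M_m$ in this order. For each *open-shop job* in $\mathcal O$, the scheduler chooses the order. Operations of the same job, or on the same machine, may not overlap, and the makespan is to be minimized. We put $k=|\mathcal O|$ and write $Mm\mid prpt\mid C_{\max}$ for the problem with $m$ fixed.

The two-machine mixed shop is polynomial-time solvable even with arbitrary processing times [9]; see [13] for a survey of mixed shops. With arbitrary processing times, the three-machine flow shop is strongly NP-hard [3]. The proportionate flow shop, in contrast, is easy for every $m$ [1]. The three-machine proportionate open shop is NP-hard [7], and Sevastyanov [11] solved it in pseudo-polynomial time.

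For $M3\mid prpt\mid C_{\max}$, Koulamas and Kyparisis [6] obtained the approximation ratio $5/3$. Liu et al. [8] lowered it to $4/3$, and Ni and Chen [10] improved it further. Liu et al. also proved NP-hardness for $k=1$, and gave an FPTAS both for that case and for the case where a largest job is a flow-shop job. They suggested that the whole three-machine problem may have an FPTAS. For every fixed $m$, a polynomial-time approximation scheme follows from the dag-shop scheme of Jansen, Solis-Oba and Sviridenko [5], but it is not fully polynomial.

These results leave room for two very different possibilities. The problem might have an FPTAS on any fixed number of machines, or a single open-shop job might rule one out on four machines. We show that neither happens, the first under a standard complexity assumption.

1. For all fixed $m$ and $k$, there is a pseudo-polynomial exact algorithm and an FPTAS (Theorem 3.4).
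2. If $m$ is part of the input, the problem is strongly NP-hard for $k=1$ (Theorem 4.1).
3. For every fixed $m\ge600$, with $k$ part of the input, there is no pseudo-polynomial algorithm and no FPTAS unless FPT = W[1] (Theorem 5.5).

The third result is the main one. To our knowledge, it is the first to exclude an FPTAS for the proportionate mixed shop on a fixed number of machines. As in the classical reduction of Garey, Johnson and Sethi [3], we force many separate gaps on one machine. Their construction depends on machine-dependent processing times. Ours uses jobs of geometrically decreasing sizes, in which flow-shop jobs and open-shop jobs hold each other in place.

Section 2 collects basic facts. Sections 3, 4 and 5 prove the three results in order, and Section 6 lists some remaining questions.

## 2 Preliminaries

For a job set $\mathcal X$, let $P(\mathcal X)$ be its total size and $p_{\max}(\mathcal X)$ its largest size. Let $L=P(\mathcal F\cup\mathcal O)$. The optimal makespan satisfies $L\le C^*_{\max}\le mL$.

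The least time needed to pass a nonempty set $\mathcal X$ of flow-shop jobs through $i$ consecutive machines is
$$P(\mathcal X)+(i-1)\,p_{\max}(\mathcal X).\tag{1}$$
This is well known [1], and we recall the reason. The value is attained by processing the jobs back to back in a common order, with each machine starting $p_{\max}(\mathcal X)$ later than its predecessor. For the lower bound, fix a largest job $J$. Every other job precedes $J$ on the first machine, or follows $J$ on the last machine, or follows $J$ on some machine and precedes it on the next. Select its operation on the first, the last, or that intermediate machine, respectively. The selected operations and those of $J$ are pairwise disjoint in time.

Once the operations are ordered on every machine and within every job, all of them can be started as early as possible. The makespan is then the length of a longest chain of operations.

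**Lemma 2.1.** *For fixed $m$, with $k$ either fixed or unrestricted, the problem has an FPTAS if and only if it has a pseudo-polynomial exact algorithm.*

*Proof.* An FPTAS run with $\epsilon=1/(mL+1)$ yields an optimal schedule, by integrality. Conversely, round all sizes up to multiples of $\delta=\epsilon L/(mn)$. A chain has at most $mn$ operations, so the optimum grows by at most $\epsilon L$. In units of $\delta$, the rounded instance has total size at most $mn/\epsilon+n$, and we solve it exactly. □

## 3 An FPTAS for the case where $m$ and $k$ are fixed

We keep the open-shop jobs of an optimal schedule in place and rearrange the flow-shop jobs into a bounded number of groups. The induction needs a more general setting.

In a *partial instance*, machine $M_i$ is available in an interval $[a_i,b_i]$, possibly empty, from which some open subintervals called *holes* are removed. Each job has a size and a *route* $[s,t]$, meaning that it visits $M_s,\dots,M_t$ in this order.

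A *batch* in a schedule is a set $\mathcal B$ of jobs with the same route such that:

- on each machine of the route, $\mathcal B$ is processed back to back in one common order; and
- the start times of $\mathcal B$ on consecutive machines differ by at least $p_{\max}(\mathcal B)$.

Any other common order of $\mathcal B$ is then feasible too. Hence a batch can be split into smaller batches according to any partition of its jobs.

A *cut* of a schedule is a sequence of times $f_1\le\dots\le f_m$ with two properties.

- **(C1)** Every operation on $M_i$ is either *left*, ending by $f_i$, or *right*, starting at or after $f_i$.
- **(C2)** If an operation is right, then so is the next operation of the same job.

Times chosen on some consecutive machines and satisfying these conditions there extend to a cut. Going forward, let $f_{i+1}$ be the least time $\ge f_i$ that is not interior to an operation on $M_{i+1}$. Going backward, let $f_{i-1}$ be the greatest time $\le f_i$ that is not interior to an operation on $M_{i-1}$.

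A cut defines two partial instances. The *left instance* consists of the left operations and the time available on each $M_i$ before $f_i$. The *right instance* is defined symmetrically.

**Lemma 3.1.** *If the left and right instances have schedules with $g$ and $g'$ batches, then the whole instance has a schedule with at most $(g+1)(g'+1)$ batches.*

*Proof.* Group the jobs by their left batch and their right batch, allowing either to be absent. Split the batches accordingly, and use the same order for a group on both sides. A group that crosses the cut between $M_i$ and $M_{i+1}$ finishes on $M_i$ by $f_i\le f_{i+1}$. Its two start times therefore differ by at least its total size, so every group is a batch. □

**Lemma 3.2.** *There is a function $g$ such that every feasible partial instance with $m$ machines and no holes has a schedule with at most $g(m)$ batches.*

*Proof.* We use induction on $m$, with $g(1)=1$. For $m\ge2$, move the jobs with route $[1,1]$ to the end of the interval of $M_1$, advancing the other operations there. These jobs form one batch. We remove them and shorten the interval.

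We now prove a bound $g(m,r)$ for instances in which every job on $M_1$ has a route $[1,t]$ with $t\ge r$. We do so for $r=m+1,m,\dots,2$, and then put $g(m)=g(m,2)+1$. If $M_1$ has no job, then $g(m-1)$ batches suffice, which settles $r=m+1$. Otherwise let $J$ be a largest job on $M_1$, with size $p$ and route $[1,t]$.

*Step 1: we modify the schedule to obtain a cut with $f_i\in[a_i,b_i]$ for $i\le t$ and $f_{i+1}-f_i\ge p$ for $i<t$.*

Let $f_1$ be the start time of $J$ on $M_1$. Suppose that $f_1,\dots,f_i$, where $i<t$, meet the requirements on $M_1,\dots,M_i$, and that $J$ is right on these machines. Among the jobs that are right on $M_i$ and continue to $M_{i+1}$, let $X$ be the first one on $M_{i+1}$. Let $x$ be its size.

If $x\ge p$, let $f_{i+1}$ be the start time of $X$ on $M_{i+1}$. All the requirements then hold for $i+1$.

If $x<p$, let $M_s,\dots,M_i$ be those of the first $i$ machines on which $X$ is right. For each $l=s,\dots,i$, move $X$ on $M_l$ to $[f_l,f_l+x]$, delay by $x$ the right operations that preceded it there, and add $x$ to $f_l$.

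The operations of $X$ remain in order. Indeed, $x<p$, its operation on $M_{s-1}$ is left if it exists, and none of its operations moves later.

Next consider a delayed operation of a job $Y$ on $M_l$. It ends no later than $X$ formerly did on $M_l$. The next operation of $Y$, if any, either is delayed too or followed $X$ on $M_{l+1}$. This holds by (C2) if $l<i$, and by the choice of $X$ if $l=i$. In both cases the operations of $Y$ remain in order.

Only operations of $X$ change sides, and no difference $f_{l+1}-f_l$ decreases. There is now one right operation fewer on $M_i$, so after finitely many repetitions we reach the case $x\ge p$. Once $f_t$ is defined, we extend the sequence to a cut.

*Step 2: the right instance.*

Ignore $M_1$ and schedule the other machines with at most $g(m-1)$ batches. Split each batch according to whether its jobs visit $M_1$ in the right instance. Process those that do on $M_1$, back to back from $f_1$, in their order on $M_2$. Each such batch starts on $M_2$ at least $f_2-f_1\ge p$ later than on $M_1$. This gives a feasible schedule with at most $2g(m-1)$ batches.

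*Step 3: the left instance.*

Here the right endpoints of the intervals of $M_1,\dots,M_t$ increase in steps of at least $p$. Let $Y$ be a job whose route in the left instance is $[1,e]$ with $e\le t$, and let $y\le p$ be its size. On each of $M_1,\dots,M_e$, move $Y$ to the very end of the interval and advance by $y$ the operations that followed it.

The operations of $Y$ remain in order because $y\le p$. Another job could be harmed only if it preceded $Y$ on some $M_l$ and followed $Y$ on $M_{l+1}$. Such a job finished on $M_l$ before the former start of $Y$ on $M_{l+1}$, and it now starts on $M_{l+1}$ no earlier than that time. So the schedule is feasible.

Remove $Y$ and shorten these $e$ intervals by $y$. The steps between the right endpoints are still at least $p$. Treat all such jobs in this way, in order of increasing $e$. The jobs with the same $e$ form a batch. Every job remaining on $M_1$ continues beyond $M_t$, and $t\ge r$. Hence the left instance needs at most $m+g(m,r+1)$ batches.

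By Lemma 3.1 we may take $g(m,r)=(g(m,r+1)+m+1)(2g(m-1)+1)$. □

**Lemma 3.3.** *There is a function $G$ such that every feasible partial instance with $m$ machines and at most $h$ holes has a schedule with at most $G(m,h)$ batches.*

*Proof.* Put $G(m,0)=g(m)$. Given a hole $(\alpha,\beta)$ on $M_i$, extend $f_i=\alpha$ to a cut. In the right instance, the interval of $M_i$ may be taken to start at $\beta$. Each side then has at most $h-1$ holes, and Lemma 3.1 gives $G(m,h)=(G(m,h-1)+1)^2$. □

**Theorem 3.4.** *For all fixed $m$ and $k$, the problem $Mm\mid prpt\mid C_{\max}$ with $k$ open-shop jobs has a pseudo-polynomial exact algorithm and an FPTAS.*

*Proof.* Regard the open-shop operations of an optimal schedule as $mk$ holes in $[0,C^*_{\max}]$. By Lemma 3.3, some optimal schedule divides $\mathcal F$ into $G=G(m,mk)$ batches, some of them possibly empty.

The *signature* of an ordered partition into $G$ parts lists the total size and the largest size of each part. There are at most $(L+1)^{2G}$ signatures. We add the flow-shop jobs one at a time and keep one partition for each attainable signature.

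For each final signature, enumerate the orders of the batches and open-shop jobs on every machine, together with the machine orders of the open-shop jobs. The number of choices is constant. Each choice gives a constant number of difference constraints on the start times, and these depend only on the signature. Solving them and keeping the best schedule takes $O(nL^{2G})$ arithmetic operations in total. Lemma 2.1 gives the FPTAS. □

## 4 Strong NP-hardness for one open-shop job when $m$ is part of the input

The following reduction extends the Partition reduction of Liu et al. [8], in which large flow-shop jobs fix the second term of (1). Shabtay, Mor and Mosheiov [12] use large jobs for the same purpose in parallel proportionate flow shops. The additional point here is that the open-shop job cuts $\mathcal F$ into *nested* sets.

**Theorem 4.1.** *If $m$ is part of the input, the proportionate mixed shop problem is strongly NP-hard even for $k=1$.*

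*Proof.* We are given positive integers, called items, with sum $rB$, where $r\ge2$. The question is whether they can be split into $r$ parts of sum $B$ each. This problem contains 3-Partition and is strongly NP-complete [2].

Put $m=r+1$, $x=rB+1$ and $Q=mx+B$. The flow-shop jobs are the items and $r^2$ jobs of size $x$, so that $P(\mathcal F)=(m-1)(Q-x)$. The open-shop job has size $Q$. We claim that makespan $mQ$ is attainable if and only if the partition exists.

Suppose that it exists. Order $\mathcal F$ so that, for each $s=2,\dots,m-1$, some prefix consists of the first $s-1$ parts and $(s-1)m-(m-s)$ jobs of size $x$. This is possible because these numbers increase from $2$ to $r^2-2$. The prefix has total size $(s-1)Q-(m-s)x$.

Start the open-shop job on $M_i$ at time $(m-i)Q$. Consider a flow-shop job whose predecessors in the order have total size $y$. Start it on $M_i$ at $y+(i-1)x$ if this is less than $(m-i)Q$, and $Q$ later otherwise. For $1<i<m$, the prefix for $s=m+1-i$ ends exactly at $(m-i)Q$. On $M_1$ no flow-shop job is delayed, and on $M_m$ all are. A job delayed on one machine is delayed on all later ones. The schedule is therefore feasible, and it ends at $P(\mathcal F)+(m-1)x+Q=mQ$.

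Conversely, take a schedule of makespan $mQ$. The open-shop job runs during $[(s-1)Q,sQ]$ on some machine $M_{i_s}$. Let $\mathcal S_s$ be the set of jobs preceding it there, so that $\mathcal S_1=\emptyset$ and $\mathcal S_m=\mathcal F$.

For $1<s<m$, both $\mathcal S_s$ and its complement have total size at most $(m-2)Q<r^2x$. Hence each contains a job of size $x$, and (1) gives
$$P(\mathcal S_s)+(i_s-1)x\le(s-1)Q,\qquad P(\mathcal F\setminus\mathcal S_s)+(m-i_s)x\le(m-s)Q.$$
The sum of these inequalities is an equality, so $P(\mathcal S_s)=(s-1)Q-(i_s-1)x$. Reducing modulo $x$ shows that the items in $\mathcal S_s$ sum to $(s-1)B$.

Let $2\le s\le m-2$. Since $Q>(m-1)x$, we have $P(\mathcal S_{s+1})>P(\mathcal S_s)$, so some job lies in $\mathcal S_{s+1}\setminus\mathcal S_s$. It ends on $M_{i_{s+1}}$ by time $sQ$ and starts on $M_{i_s}$ no earlier than $sQ$. Thus $i_{s+1}<i_s$. Every job of $\mathcal S_s$ has therefore left $M_{i_{s+1}}$ before time $(s-1)Q$, which gives $\mathcal S_s\subseteq\mathcal S_{s+1}$. The items in the $r$ successive differences of $\mathcal S_1\subseteq\dots\subseteq\mathcal S_m$ form the partition. □

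## 5 No FPTAS for $Mm\mid prpt\mid C_{\max}$ when $m\ge600$, unless FPT = W[1]

In Unary Bin Packing we are given item sizes and a capacity $B$, all in unary, and we ask whether the items fit into $r$ bins. Jansen, Kratsch, Marx and Schlotter [4] proved that this problem is W[1]-hard with parameter $r$. Unless FPT = W[1], it thus has no algorithm with running time $f(r)\,|I|^{O(1)}$ on instances $I$, for any computable $f$. We may assume that $r\ge3$ and that the items sum to at most $rB$.

The reduction passes through two auxiliary problems. In the first, jobs may omit machines and machines have availability intervals. In the second, we prescribe which operations precede one distinguished job.

### 5.1 A rigid instance on 51 machines

An instance of **Staircase** has a step $w$ and machines $N_1,\dots,N_{51}$. Machine $N_i$ is available in an interval of length $(52-i)w$, and all these intervals end at the same time. Each flow-shop job visits an initial segment of $N_1,\dots,N_{51}$, and the flow-shop jobs have total size at most $w$. Each open-shop job visits a prescribed nonempty set of machines in any order. No machine's load exceeds the length of its interval. The question is whether a feasible schedule exists.

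We build such an instance from the bin packing instance, with rational numbers at first. Put
$$w=4,\quad K=2r-4,\quad \sigma_u=8^{-u},\quad z=\tfrac1{63},\quad D=\tfrac{187}{8},\quad \zeta=z\sigma_K,$$
and let all intervals end at time $-\zeta$. For an integer $u$ and $0\le j\le20$, define
$$N(u,j)=\begin{cases}N_{21-j},&u\text{ odd},\\ N_{42-j},&u\text{ even},\end{cases}\qquad e(u,j)=\begin{cases}-(j+z)\sigma_u,&j\le19,\\ -(D+z)\sigma_u,&j=20.\end{cases}$$
We call $N(u,20)$ the *source* of level $u$, and $N(u,3),\dots,N(u,19)$ its *outlets*. We list the jobs together with a *reference schedule* for all of them except the items.

1. For $0\le u\le K$, the flow-shop job $F_u$ has size $\sigma_u$ and last machine $N(u,0)$. It finishes on $N(u,j)$ at time $e(u,j)$. The jobs with even $u$ must also visit $N_1,\dots,N_{21}$, where they run back to back at the very beginning of each interval. Their total size is $1+z-\zeta$.

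2. For $0\le u\le K$ and $3\le j\le19$, the open-shop job $X_{u,j}$ has size $\frac{63}{64}j\sigma_u$ and visits $N(u+1,20)$ and $N(u,j)$. On the source, $X_{u,19},\dots,X_{u,3}$ run in this order. Since $3+\dots+19=187$, they exactly fill
$$[\,e(u-1,20),\ e(u+1,20)-\sigma_{u+1}\,].$$
On the outlet, $X_{u,j}$ runs from $e(u,j)$ to $-(z+j/64)\sigma_u=e(u+2,j)-\sigma_{u+2}$.

3. There are five open-shop jobs called *starters*, with two operations each. Four equal starters fill $N_{22}$ from the beginning of its interval up to $F_0$. Their size is $(119-D-z+\zeta)/4\in(23.9,23.91)$. The fifth fills the idle time on $N_1$ before $X_{0,19}$ and has size $16-9z+2\zeta\in(15.8,16)$. Their second operations lie at the very end of the intervals of $N_{43},\dots,N_{47}$, respectively. These intervals have lengths $36,32,28,24,20$.

4. For $u\in\{0,1\}$, each outlet of level $u$ has a *plug*. This is an open-shop job with one operation, which fills the idle time before $F_u$. Every plug has size more than $24$.

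5. On $N_{41}$, the jobs $F_0,F_2,\dots,F_K$ leave $r$ gaps. The first is longer than $41$, the next ones have lengths $\frac{63}{64}\sigma_u$ for $u=0,2,\dots,K-2$, and the last has length $\sigma_K$. Put $\beta=\sigma_K/4$. Each gap begins with a *spacer* that is shorter than the gap by $\beta$. An item of size $a$ becomes a job of size $a\beta/B$. Spacers and items are open-shop jobs that visit only $N_{41}$.

The reference schedule is feasible. For $F_u$, we have $e(u,j)\le e(u,j-1)-\sigma_u$, and the jobs with even $u$ leave $N_{21}$ before time $-120$. The job $X_{u,j}$ leaves its source by
$$-\Big(\frac{D+1+z}{8}+j-3\Big)\sigma_u\le e(u,j).$$
The two operations of a starter lie on opposite sides of time $-24$.

**Lemma 5.1.** *In every feasible schedule, the jobs $F_0,F_2,\dots,F_K$ occupy their reference positions on $N_{41}$.*

*Proof.* Put $d_u=\frac{189}{64}\sigma_u$ for $u\ge-1$. For $u\ge 0$ this is the size of $X_{u,3}$, and $d_{-1}=23.625$. At level $u$, call an operation *old* if it belongs to a starter, a plug, or a job $F_v$ or $X_{v,j}$ with $v<u$.

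In the reference schedule, the source and the outlets of level $u$ have no idle time before $F_u$, and all their old operations precede $F_u$. Other operations precede $F_u$ there only if $u$ is odd. They then belong to the jobs $F_v$ with even $v>u$, whose total size is less than $8z\sigma_u$. Comparing loads gives two facts about every feasible schedule.

- **(L1)** On $N(u,20)$, the old operations and $F_u$ cannot all finish before $e(u,20)-8z\sigma_u=-(D+\frac17)\sigma_u$.
- **(L2)** On an outlet $N(u,j)$, the old operations, $F_u$ and $X_{u,j}$ cannot all finish before $-(\frac17+\frac j{64})\sigma_u$, which is later than $-\sigma_u/2$.

We prove the following statements by induction on $u$, for all $3\le j\le19$.

- **(a)** $F_u$ finishes on its source after time $-d_{u-1}$.
- **(b)** On $N(u,j)$, all old operations precede $F_u$, and $F_u$ precedes $X_{u,j}$.
- **(c)** $X_{u,j}$ visits its outlet last.

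All operations end before time $0$. Thus (b) and (c) imply:

- **(d)** The source operations of the jobs $X_{u,j}$, and the operations of $F_u$ up to and including the one on $N(u,3)$, end by $-d_u$.

Assume these statements for the levels below $u$.

For (a), we first show that every old operation on $N(u,20)$ ends by $-d_{u-1}$. For $F_v$ and $X_{v,j}$, this is (d). For a starter, the interval of its machine among $N_{43},\dots,N_{47}$ is shorter than twice its size. Its source operation must therefore come first, and it ends no later than minus its size. This suffices, because the starters on $N_{22}$ are longer than $d_{-1}$ and the starter on $N_1$ is longer than $d_0$. Since $d_{u-1}=(D+\frac14)\sigma_u$, statement (a) now follows from (L1).

By (a), $F_u$ starts on each outlet after $-d_{u-1}$. Every old operation on that outlet starts before $-d_{u-1}$. For flow-shop operations this is (d). The other old operations belong to the plug and to jobs $X_{v,j}$ with $v\le u-2$, and these are longer than $d_{u-1}$. Hence all old operations precede $F_u$.

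By (L2), the later of $F_u$ and $X_{u,j}$ on the outlet ends after $-\sigma_u/2$. Both jobs have size at least $\sigma_u$, so the later one has no time for a further operation. As $F_u$ still has three operations to perform, the later job is $X_{u,j}$. This proves (b) and (c), and completes the induction.

Now let $u$ be even. By (b), $F_u$ finishes on $N(u,3)=N_{39}$ no earlier than $e(u,3)$. On $N_{42}$, each $F_v$ with even $v>u$ starts after $-d_{u+1}>-\sigma_u$ by (a), so it follows $F_u$. Thus $F_u$ finishes on $N_{42}$ by
$$-\zeta-\sum_{u<v\le K,\ v\text{ even}}\sigma_v=-z\sigma_u=e(u,3)+3\sigma_u.$$
This determines its operations on $N_{40}$, $N_{41}$ and $N_{42}$. □

**Lemma 5.2.** *The Staircase instance is feasible if and only if the items fit into $r$ bins. It can be scaled to have integer data of magnitude $O(64^rB)$.*

*Proof.* Given a packing, put the contents of one bin after each spacer in the reference schedule.

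Conversely, Lemma 5.1 fixes the $r$ gaps on $N_{41}$. Their lengths decrease in steps greater than $\beta$, so no spacer fits into a gap later than its own. Every spacer is longer than $\beta$. By induction from the first gap, each gap contains its own spacer and no other. The items in each gap therefore have total size at most $\beta$, which gives a packing.

Multiplication by $4\cdot63\cdot64\cdot8^KB$ makes all data integral. □

### 5.2 Removing the availability intervals and the omitted operations

An instance of **Pivot** is an instance of $Mm\mid prpt\mid C_{\max}$ with a distinguished open-shop job of size $Q$, called the *pivot*, and with total size at most $mQ$. It also specifies sets $\mathcal S_1,\dots,\mathcal S_m$ of non-pivot jobs, where $\mathcal S_1$ is empty and $\mathcal S_m$ contains them all. We require that

- **(P)** some flow-shop job lies in all of $\mathcal S_2,\dots,\mathcal S_m$, and some flow-shop job lies in $\mathcal S_m$ only.

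In a schedule of makespan $mQ$, the pivot runs during $[(s-1)Q,sQ]$ on some machine, which we call its *$s$-th machine*. The schedule is *conforming* if, for every $s$, the jobs preceding the pivot on its $s$-th machine are exactly those of $\mathcal S_s$. The question is whether a conforming schedule exists. The machine order of the pivot is not prescribed.

**Lemma 5.3.** *For fixed $m\ge600$, Staircase reduces in polynomial time to Pivot when all numbers are written in unary.*

*Proof.* Multiply the Staircase data by $2m$. Put $Q=(m-1)w/2$ and $h=m-53$, and identify $N_i$ with $M_{h+i}$. Then $Q\ge m(m-1)$ and $w\le Q/299$. We call $M_{h+1},\dots,M_{m-2}$ the *staircase machines*.

Every Staircase job now has operations on all $m$ machines. Besides these jobs and the pivot, we introduce:

- a flow-shop job $H$ of size $w$;
- for each staircase machine $M_i$, its own open-shop jobs, called *blocks*, whose sizes are multiples of $w$ in $[52w,104w]$ and sum to $(i-1)w$;
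- $51Q$ unit flow-shop jobs, called the *wall*;
- unit flow-shop jobs $T_1,\dots,T_{h-1}$.

Given a solution of the Staircase instance, we build a schedule as follows.

1. The pivot visits $M_m,M_1,M_{m-1},M_{m-2},\dots,M_2$ without waiting. For $2\le i\le m-1$, it starts on $M_i$ at $\tau_i=(m+1-i)Q$.

2. For $i\le m-1$, the job $H$ runs on $M_i$ during $[(i-1)w,iw]$. On a staircase machine, the blocks of that machine fill the time before $H$.

3. For $i\le h$, the flow-shop jobs of the Staircase instance run on $M_i$ within $[iw,(i+1)w]$. On each staircase machine $M_i$, the given solution runs in $[iw,2Q]$. This interval has the required length $(52-(i-h))w$.

4. The $t$-th wall job starts on $M_i$ at $2Q+t+i-2$ if $i=1$, or if $2\le i\le m-1$ and this time is less than $\tau_i$. Otherwise it starts $Q$ later. The wall is finished by time $55Q$.

5. The job $T_1$ visits $M_1$ and $M_2$ just before time $Q$. For $2\le l<h$, the job $T_l$ visits $M_1,\dots,M_l$ within $[55Q,56Q]$. All other operations of these jobs run within $[(m-1)Q,mQ]$. They have fewer than $Q$ operations in total, so these can be performed one at a time.

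6. Let $c=\lfloor m/2\rfloor$. Starting at $56Q$, the non-pivot open-shop jobs pass through $M_1,\dots,M_c$ as in a flow shop. Starting at $\tau_c$, the Staircase jobs, the blocks and $H$ pass through $M_{c+1},\dots,M_m$ in the same way, leaving out the operations already performed.

The jobs in step 6 have total size at most $1326w+102Q+w\le107Q$, and each has size at most $104w$. By (1), each of the two passes takes at most
$$107Q+\tfrac{m-1}{2}\cdot104w=211Q.$$
The first pass ends by $267Q<\tau_c$, before the pivot reaches any of $M_2,\dots,M_c$. The second begins when the pivot has left $M_{c+1},\dots,M_m$, and it ends by $(m-1)Q$. So the schedule is feasible.

Which jobs precede the pivot on each machine does not depend on the Staircase solution. We *define* the sets $\mathcal S_s$ by steps 1–6, which makes sense whether or not a solution exists. Property (P) holds because of $H$ and $T_2$, and the total size is less than $mQ$. Thus a Staircase solution yields a conforming schedule.

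Conversely, consider a conforming schedule. We first determine the machine order of the pivot.

For $3\le s\le m-1$, the set $\mathcal S_{s+1}\setminus\mathcal S_s$ contains a flow-shop job. With $l=m+1-s$, this is $T_l$ if $l<h$, and a wall job otherwise. Such a job ends on the $(s+1)$-th machine of the pivot by time $sQ$, and starts on the $s$-th machine no earlier than $sQ$. Hence the indices of the pivot's machines decrease from the third machine onward.

The job $T_1$ precedes the pivot on its second machine and follows it on its $(m-1)$-th machine. So the second machine has a smaller index than the $(m-1)$-th. The third machine therefore has index at least $m-1$. Since $H$ finishes there by $2Q=(m-1)w$, the index is exactly $m-1$, and $H$ runs as in step 2. It follows that the pivot has the machine order of step 1, except that $M_1$ and $M_2$ may be interchanged.

Let $M_i$ be a staircase machine. All wall jobs follow the pivot on its second machine, so they reach $M_i$ after time $2Q$. Exactly $\tau_i-2Q-(i-1)$ of them precede the pivot on $M_i$. The other operations preceding the pivot on $M_i$ thus receive less than $m$ units of time after $2Q$. Each has length at least $m$, so each starts before $2Q$ and ends before $2Q+m$.

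The time from the end of $H$ on $M_i$ to $2Q+m$ is at most $51w+m<52w$. Hence the blocks of $M_i$ precede $H$, and they fill all the time before it. The Staircase operations on $M_i$ therefore lie in $[iw,2Q+m)$. Keep only the Staircase operations, and start them as early as their orders and the times $iw$ allow. All start and finish times become multiples of $m$, so the operations end by $2Q$. This solves the Staircase instance. □

### 5.3 Removing the prescribed sets

We encode the sets $\mathcal S_s$ in the residues of the job sizes, using the familiar device of digits without carries. Additional open-shop jobs take the place of idle time.

**Lemma 5.4.** *For fixed $m\ge3$, Pivot reduces in polynomial time to the decision version of $Mm\mid prpt\mid C_{\max}$ when all numbers are written in unary.*

*Proof.* In this proof, $n\ge2$ denotes the number of non-pivot jobs. Divide them into nonempty classes $\mathcal K_1,\dots,\mathcal K_\gamma$ according to the sets $\mathcal S_s$ that contain them, so that $\gamma\le2^m$. Put
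$$\Lambda=m^2n,\qquad \eta=\Lambda^{\gamma+1},\qquad \Gamma=5m^2n\eta.$$
These numbers are polynomial in $n$. The new instance has the following jobs.

- The pivot receives size $Q'=\Gamma Q+1$.
- A job of class $\mathcal K_\nu$ and size $t$ receives the size in $(\Gamma t-(3m+1)\eta,\ \Gamma t-3m\eta]$ that is congruent to $\Lambda^\nu$ modulo $\eta$.
- We add open-shop jobs $R_2,\dots,R_m$, called *markers*. Put $\mathcal S_1^+=\emptyset$, $\mathcal S_s^+=\mathcal S_s\cup\{R_s\}$ for $1<s<m$, and $\mathcal S_m^+=\mathcal S_m\cup\{R_2,\dots,R_m\}$. The marker sizes are chosen in $[1,\eta]$ so that, with the new sizes, $P(\mathcal S_s^+)\equiv s-1\pmod\eta$ for all $s$.
- We add $Z$ open-shop jobs of size $\eta$, called *fillers*, so that the total size becomes $mQ'$.

The congruence for $s=m$ shows that $Z$ is an integer, and $Z\ge3mn-m\ge5m$. We ask for makespan $mQ'$.

*Claim. If $\mathcal U\subseteq\mathcal S_m^+$ and $P(\mathcal U)\equiv s-1\pmod\eta$, where $1\le s\le m$, then $\mathcal U=\mathcal S_s^+$ or $\mathcal U=\mathcal S_m^+\setminus\mathcal S_{m+1-s}^+$.*

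After passing to the complement and replacing $s$ by $m+1-s$ if necessary, we may assume $R_m\notin\mathcal U$. Let $C=\{t:R_t\in\mathcal U\}$. Then
$$\Big(\sum_{t\in C}(t-1)-(s-1)\Big)+\sum_{\nu=1}^{\gamma}\Big(|\mathcal U\cap\mathcal K_\nu|-\sum_{t\in C}|\mathcal S_t\cap\mathcal K_\nu|\Big)\Lambda^\nu\equiv0\pmod{\Lambda^{\gamma+1}}.$$
Each coefficient has absolute value less than $\Lambda$, so all of them vanish. By (P), some class lies in every $\mathcal S_t$ with $t\ge2$, and its coefficient gives $|C|\le1$. If $C=\emptyset$, then $s=1$ and $\mathcal U=\emptyset$. Otherwise $C=\{s\}$ and $\mathcal U=\mathcal S_s^+$. This proves the claim.

Suppose that the new instance has a schedule of makespan $mQ'$. No machine is idle, and the pivot never waits. The non-filler jobs preceding the pivot on its $s$-th machine therefore have total size congruent to $(s-1)Q'\equiv s-1$. For $1<s<m$, call $s$ *direct* if this set is $\mathcal S_s^+$, and *reversed* if it is the other set in the claim.

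The two flow-shop jobs of (P) lie on opposite sides of the pivot, and their sides are exchanged between the direct and the reversed case. If $s$ and $s+1$ were of different kinds, these jobs would visit the pivot's $s$-th and $(s+1)$-th machines in opposite orders. This is impossible, so all $s$ are of the same kind. Reversing both time and the numbering of the machines preserves feasibility and exchanges the two kinds. We may thus assume that every $s$ is direct.

Delete the markers and fillers, restore the original sizes, and start all operations as early as their orders allow. A chain of original length $\ell$ had new length more than $\Gamma\ell-mn(3m+1)\eta$. It also had new length at most $mQ'=\Gamma mQ+m$. By the choice of $\Gamma$, we get $\ell\le mQ$, so the resulting schedule is conforming.

Conversely, take a conforming schedule, which we may assume has integer start times. Run the pivot in the same machine order without waiting. On its $s$-th machine, put the markers of $\mathcal S_s^+$ immediately before it and the other markers immediately after it. The pivot and the markers then stay within distance $m\eta$ of $[\Gamma(s-1)Q,\Gamma sQ]$. The operations of a marker do not overlap, since $Q'>2m\eta$.

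Now consider any other operation, with original interval $[a,a+t]$. Start it at the time in $[\Gamma a+m\eta,\ \Gamma a+(m+1)\eta)$ that is congruent modulo $\eta$ to the total new size of its predecessors on the machine. It ends by $\Gamma(a+t)-m\eta$, so no overlap arises.

The start times of the pivot and the markers satisfy the same congruence, because $P(\mathcal S_s^+)\equiv(s-1)Q'$. Hence every idle period in $[0,mQ']$ has length divisible by $\eta$. The idle time of each machine splits into $Z$ slots of length $\eta$.

Assign the fillers to these slots one machine at a time. The operations already assigned to a filler overlap at most $2(m-1)$ slots of the current machine. Likewise, each slot overlaps assigned operations of at most $2(m-1)$ fillers. The bipartite graph of compatible fillers and slots thus has minimum degree at least $Z-2(m-1)\ge Z/2$. By Hall's theorem it has a perfect matching, and this completes the schedule. □

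**Theorem 5.5.** *Let $m\ge600$ be fixed, and let the number of open-shop jobs be part of the input. Unless FPT = W[1], the problem $Mm\mid prpt\mid C_{\max}$ has neither a pseudo-polynomial exact algorithm nor an FPTAS.*

*Proof.* Lemmas 5.2, 5.3 and 5.4 turn a Unary Bin Packing instance $I$ with $r$ bins into an equivalent scheduling instance. The time taken, and the unary length of the result, are at most $2^{O(r)}|I|^{O(1)}$, with constants depending only on $m$. A pseudo-polynomial scheduling algorithm would therefore decide $I$ in time $2^{O(r)}|I|^{O(1)}$. By [4], this implies FPT = W[1]. Lemma 2.1 gives the statement about an FPTAS. □

## 6 Concluding remarks

The proportionate mixed shop has an FPTAS when the numbers of machines and of open-shop jobs are both fixed. With an unrestricted number of machines, one open-shop job excludes an FPTAS unless P = NP. With an unrestricted number of open-shop jobs, 600 machines exclude one unless FPT = W[1].

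We have not optimized the constant 600. Theorem 5.5 says nothing about smaller $m$, and in particular it does not address the three-machine question of Liu et al. [8]. Its reduction produces numbers exponential in the number of bins, so it does not prove strong NP-hardness for fixed $m$. It also needs both kinds of jobs, and so does not apply to the pure proportionate open shop. Finally, the exponent in Theorem 3.4 grows very quickly with $m$ and $k$. It would be interesting to know whether, for fixed $m$, it can be made independent of $k$.
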